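# On the Universality of d-Separation Constraints in Cyclic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint distribution of an acyclic Bayesian network is the only one that agrees with its conditional probability tables and satisfies the d-separation independencies of its graph. Baier, Dubslaff, Hermanns, and Käfer used the same two requirements as a semantics for networks with directed cycles and expressed them by exponentially many polynomial equations. In this paper, we show that this semantics has the full complexity of such equations. First, it is universal: up to homeomorphism, it can be any compact semialgebraic set. In particular, it can consist of exactly $k$ distributions for any $k$. Second, deciding whether it is non-empty is complete for the succinct existential theory of the reals, and hence NEXP-hard. Both results hold for Boolean networks with at most two parents per node and all table entries in $\{0.49,0.5,0.51\}$. With at most one parent per node, or without the independencies, the decision problem is in NP.

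## 1 Introduction

A *Bayesian network* (BN) describes a joint distribution by two kinds of information. Its *conditional probability tables* (CPTs) say how each variable behaves given its parents. Its graph says, through *d-separation*, which conditional independencies hold. If the graph is acyclic, exactly one distribution satisfies both.

Both kinds of information remain meaningful when the graph has directed cycles, as happens when a model contains feedback. Baier, Dubslaff, Hermanns, and Käfer [1] therefore consider the set of all distributions that satisfy the tables and the independencies. This *constraints semantics* is a conservative extension of the classical one, and they describe it by a polynomial system with one unknown per assignment of the variables. They list its possible outcomes as no distribution, one, or infinitely many. They also introduce limit semantics, which are computed from Markov chains and are single distributions for *smooth* networks, whose probabilities avoid 0 and 1.

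These results leave room for several improvements. A network has few parameters and its independencies all come from one graph, so a much smaller system might do. The Markov chain construction might extend to the constraints semantics. Failing that, smoothness might make this semantics well behaved, as it does for the limit semantics.

In this paper, we rule out these improvements with one construction. It takes a system of polynomial equations, which may be exponentially large and described by a circuit, and produces a network of polynomial size whose semantics is isomorphic to the solution set. Every node has at most two parents, and the table entries can be arbitrarily close to $1/2$.

It follows that the semantics can have any finite number of members, up to doubly exponentially many. A unique member can have probabilities of doubly exponential algebraic degree. It also follows that non-emptiness is complete for the class $\mathrm{succ}\text{-}\exists\mathbb R$, which contains NEXP. Up to polynomial-time reductions, solving the exponential system of [1] is thus the best possible method. The bound of two parents is optimal for this lower bound.

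### 1.1 Notation

Boolean variables take the values $1$ (true) and $-1$ (false). We write $\mathit{Asg}(\mathcal V)$ for the assignments of a set $\mathcal V$ of variables, and $\mu(b)$ for the probability of a possibly partial assignment $b$. The indicator of a condition $\varphi$ is $[\varphi]$. The set $\mathit{Indep}(\mu)$ contains the triples $(\mathcal X,\mathcal X',\mathcal Z)$ of disjoint sets such that $\mathcal X$ and $\mathcal X'$ are independent given $\mathcal Z$ under $\mu$.

*Graph notations.* The parents of a node $X$ form the set $\mathit{Pre}(X)$, and $\{X\}\cup \mathit{Pre}(X)$ is the *family* of $X$. A node without parents is *initial*. The strongly connected components (SCCs) partition the nodes, where a node on no cycle is an SCC by itself. For an SCC $\mathcal S$, the set $\mathit{Pre}(\mathcal S)$ contains the parents of its nodes that lie outside $\mathcal S$. Parts of a partition may be empty.

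## 2 Generalized Bayesian Networks

**Definition 1 (Generalized BN [1]).** A *GBN* $\mathcal B=\langle\mathcal G,\mathcal P,\iota\rangle$ consists of

- a directed graph $\mathcal G$ on a set $\mathcal V$ of Boolean variables,
- tables $\mathcal P$ with an entry $\Pr(X{=}1\mid c)$ for every non-initial node $X$ and every $c\in \mathit{Asg}(\mathit{Pre}(X))$, and
- a distribution $\iota$ over the assignments of the initial nodes.

In decision problems, $\mathcal P$ and $\iota$ are explicit lists of rational numbers. We specify a table by its *bias* $2\Pr(X{=}1\mid c)-1$ and call a node *fair* if its bias is always zero. A distribution $\mu$ is *CPT-consistent for $X$* if $\mathbb E_\mu[X\mid c]$ equals the bias for every parent assignment $c$ with $\mu(c)>0$.

*d-separation.* Let $\mathit{d\text{-}sep}(\mathcal G)$ be the set of d-separated triples of disjoint sets. As usual, a path through a cycle of length two specifies which of the two edges it uses. We need only the moralization criterion of [10], which also holds for cyclic graphs [17]. Let $\mathcal H$ be the smallest superset of $\mathcal X\cup\mathcal X'\cup\mathcal Z$ closed under taking parents. Then:

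> **(M)** $\mathcal X$ and $\mathcal X'$ are d-separated given $\mathcal Z$ iff $\mathcal H$ has a partition $(\mathcal L,\mathcal R,\mathcal Z)$ with $\mathcal X\subseteq\mathcal L$ and $\mathcal X'\subseteq\mathcal R$ such that no family of a node in $\mathcal H$ meets both $\mathcal L$ and $\mathcal R$.

**Definition 2 (Constraints semantics [1]).** The set $[\![\mathcal B]\!]_{\mathrm{CPT}}$ contains the distributions that have marginal $\iota$ on the initial nodes and are CPT-consistent for all other nodes. The *d-separation semantics* is
$$[\![\mathcal B]\!]_d=\{\mu\in[\![\mathcal B]\!]_{\mathrm{CPT}} : \mathit{d\text{-}sep}(\mathcal G)\subseteq \mathit{Indep}(\mu)\}.$$

In the terminology of [1], this is the CPT-$\mathcal I$ semantics for $\mathcal I=\mathit{d\text{-}sep}(\mathcal G)$. Our examples belong to the following class of smooth networks.

**Definition 3 ($\theta$-GBN).** Let $\theta\in(0,1)$ be rational. A *$\theta$-GBN* is a GBN in which every node has one or two parents and every bias lies in $\{-\theta,0,\theta\}$.

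We fix an arbitrary such $\theta$ throughout. For $\theta=1/50$, the table entries are $0.49$, $0.5$, and $0.51$. There are no initial nodes, so $\iota$ plays no role.

The d-separation constraints can be handled one SCC at a time. A *kernel* for an SCC $\mathcal S$ assigns a distribution over $\mathit{Asg}(\mathcal S)$ to each assignment of $\mathit{Pre}(\mathcal S)$. Call a partition $(\mathcal L,\mathcal R,\mathcal Z)$ of $\mathcal S\cup \mathit{Pre}(\mathcal S)$ *admissible* if no family of a node in $\mathcal S$ meets both $\mathcal L$ and $\mathcal R$. The kernel *splits* if, for every admissible partition, it is the product of a function of $\mathcal L\cup\mathcal Z$ and a function of $\mathcal R\cup\mathcal Z$. For instance, it splits if it depends only on the family of one node of $\mathcal S$.

**Lemma 1.** *Let $\mu$ be a distribution over the nodes of $\mathcal G$.*

*(a) If $\mathit{d\text{-}sep}(\mathcal G)\subseteq \mathit{Indep}(\mu)$, then every SCC $\mathcal S$ is independent, given $\mathit{Pre}(\mathcal S)$, of the set of remaining nodes that are not reachable from $\mathcal S$.*

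*(b) Let $\mathcal V_0$ be closed under parents, possibly empty, and let $\mu_0$ satisfy the d-separations of the subgraph on $\mathcal V_0$. If $\mu$ is the product of $\mu_0$ and one splitting kernel for each SCC outside $\mathcal V_0$, then $\mathit{d\text{-}sep}(\mathcal G)\subseteq \mathit{Indep}(\mu)$.*

The proofs of all numbered statements are in the appendix.

## 3 Polynomial Systems and Mosaics

We first explain where the expressive power comes from, and then encode polynomial equations.

### 3.1 Intuition

Consider the graph $U_1\to Y_1\rightleftarrows Y_2\leftarrow U_2$, a standard example for feedback [17]. The nodes $U_1$ and $U_2$ are d-separated both unconditionally and given $\{Y_1,Y_2\}$. Suppose that both are uniform. For each assignment $y$ of $\{Y_1,Y_2\}$, form the matrix
$$M_y(u_1,u_2)=\mu(y\mid u_1,u_2).$$
The two independencies together imply that $M_y$ has rank at most one. Moreover, the matrices $M_y$ sum to the all-ones matrix. The first condition multiplies probabilities and the second adds them.

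If the four nodes are replaced by blocks of nodes, we obtain exponentially many matrices of exponential size. We will see that restricting their supports suffices to express any polynomial system. Section 4 builds the blocks and the support restrictions from smooth tables.

### 3.2 Polynomial Systems

Let $\Phi$ be a fixed finite set of integer polynomials. A *$\Phi$-system* $\Sigma$ has finitely many variables $z_v$ ranging over $[0,1]$ and finitely many equations $p(z_{v_1},\dots,z_{v_k})=0$ with $p\in\Phi$. Its solution set is $\mathit{Sol}(\Sigma)$.

A *succinct description* of $\Sigma$ is a Boolean circuit that reads a string and reports whether it names a variable, an equation, or nothing. For an equation, it also outputs $p$ and the names $v_1,\dots,v_k$.

A system is *normal* if each equation has pairwise distinct variables and is a *sum equation* or a *product equation*:
$$z_{a_1}+\dots+z_{a_k}=1\quad(1\le k\le3)\qquad\text{or}\qquad z_{a_1}z_b+z_{a_2}=1 .$$
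In both cases we say that $a_h$ *leads* the $h$-th term.

**Lemma 2.** *For every $\Phi$-system $\Sigma$ there is a normal system $\Sigma'$ with additional variables such that forgetting these variables is a bijection $\mathit{Sol}(\Sigma')\to \mathit{Sol}(\Sigma)$. Its inverse is given by rational polynomials. A succinct description of $\Sigma'$ is computable in polynomial time from one of $\Sigma$.*

### 3.3 Mosaics

**Definition 4 (Mosaic).** A *mosaic* has finite sets $I$ of rows and $J$ of columns, and finitely many *tiles* $t$, each with a rectangle $I_t\times J_t\subseteq I\times J$. Rectangles may overlap. A *filling* assigns to each tile a non-negative $I\times J$ matrix $M_t$ of rank at most one that vanishes outside its rectangle, such that $\sum_tM_t$ is the all-ones matrix.

For non-empty finite sets $A$ and $B$, the corresponding *blow-up* has rows $I\times A$, columns $J\times B$, and rectangles $(I_t\times A)\times(J_t\times B)$. A mosaic is *rigid* if the entries of every filling of every blow-up are independent of the coordinates in $A$ and $B$. Rigidity will prevent a distribution from using different solutions for different values of auxiliary nodes.

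The mosaic $\mathcal M(\Sigma)$ of a normal system has two rows $i_v$ and $i'_v$ for each variable $v$. Each sum equation $e$ has a new row $i_e$. For a product equation $e$ with second factor $z_b$, we put $i_e=i_b$. Each equation $e$ has a column $j_e$ and one column $j_{e,h}$ per term. There are three kinds of tiles.

- The *term tile* $(e,h)$ has the rectangle $\{i_{a_h},i_e\}\times\{j_e,j_{e,h}\}$.
- The *variable tile* $v$ has the rows $i_v$ and $i'_v$. Its columns are all $j_e$ such that $v$ leads a term of $e$, and all $j_{e,1}$ such that $e$ is a product equation with second factor $z_v$.
- Each cell not covered so far gets a $1\times1$ *filler tile*.

We allow further rows and columns, covered entirely by fillers.

**Example 1.** For the equation $z_az_b+z_c=1$, a filling contains the following cells. The bold entries come from variable tiles, and dots mark fillers.

| | $j_e$ | $j_{e,1}$ | $j_{e,2}$ |
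|---|---|---|---|
| $i_a$ | $\boldsymbol{(1-z_a)}+z_a$ | $1$ | $\cdot$ |
| $i_c$ | $\boldsymbol{(1-z_c)}+z_c$ | $\cdot$ | $1$ |
| $i_b$ | $z_az_b+z_c$ | $\boldsymbol{(1-z_b)}+z_b$ | $1$ |

Three entries of each term tile are forced because cells sum to one. The rank condition forces the fourth, and the lower left cell then states the equation.

**Lemma 3.** *Let $\Sigma$ be a normal system in which every variable leads a term. Then $\mathcal M(\Sigma)$ is rigid, and there is a bijection $z\mapsto M^z$ from $\mathit{Sol}(\Sigma)$ to its fillings. Every entry of $M^z$ is an integer polynomial in $z$, and each polynomial $1-z_v$ occurs as an entry.*

The bits that label a tile will become fair nodes, so they must be balanced in every filling. We achieve this by taking many linked copies of the system.

**Lemma 4.** *From a succinct description of a $\Phi$-system $\Sigma$, one can compute in polynomial time numbers $n,\ell\ge2$ and circuits $C_1,C_2$ with the following properties. Consider the mosaic with $I=J=\{\pm1\}^n$, tiles $y\in\{\pm1\}^\ell$, and*
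$$I_y=\{i:C_1(i,y)=1\},\qquad J_y=\{j:C_2(j,y)=1\}.$$

*(a) There is a bijection $z\mapsto M^z$ from $\mathit{Sol}(\Sigma)$ to its fillings. The entries are rational polynomials in $z$, and each $1-z_v$ occurs among them.*

*(b) The mosaic is rigid.*

*(c) For every filling $M$, the bits of $y$ are uniform and pairwise independent under the distribution $y\mapsto4^{-n}\sum_{i,j}M_y(i,j)$.*

## 4 From Mosaics to Networks

### 4.1 Guards

A smooth acyclic BN gives positive probability to every assignment. With cycles, smooth tables can forbid any assignment we choose.

**Definition 5 (Guard).** Let $b$ assign the values $b_1,\dots,b_k$ to distinct nodes $X_1,\dots,X_k$ of a GBN. The *guard for $b$* consists of the following new nodes.

| node | parents | bias |
|---|---|---|
| $N_1$ | $X_1$ | $\theta\,[X_1{=}b_1]$ |
| $N_h$ for $2\le h\le k$ | $N_{h-1},\,X_h$ | $\theta\,N_{h-1}\,[X_h{=}b_h]$ |
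| $T$ | $N_k,\,T'$ | $\theta\,N_k$ |
| $T'$ | $T$ | $\theta\,T$ |

The chain gives $N_k$ the mean $\theta^k\mu(b)$. The tables on the cycle $T\rightleftarrows T'$ can be satisfied only if this mean is zero, and then in just one way.

**Lemma 5.** *Let $\mathcal B$ arise from a GBN $\mathcal B_0$ by adding guards for some partial assignments of its nodes. Then restriction to the nodes of $\mathcal B_0$ is a bijection*
$$[\![\mathcal B]\!]_d\ \to\ \{\mu_0\in[\![\mathcal B_0]\!]_d:\mu_0(b)=0\text{ for all guarded }b\}.$$
*Its inverse is a linear map with rational coefficients.*

### 4.2 Formal Construction

Take $n,\ell,C_1,C_2$ from Lemma 4. We may assume that all gates have at most two inputs and that the output of each circuit is a gate. We build a GBN $\mathcal B_0$ in which **all nodes are fair**. It has *label nodes* $\mathcal Y=\{Y_1,\dots,Y_\ell\}$ and two sides $s\in\{1,2\}$, each with three groups of nodes.

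*Coins.* A *coin* consists of two nodes, each being the only parent of the other. Its *toss* is the product of their values. Side $s$ has $n$ coins whose tosses form its *index* in $\{\pm1\}^n$, and one further coin for each gate of $C_s$. Let $\mathcal U_s$ be the set of all these coin nodes.

*Gates.* Side $s$ has a node $A_g$ for each gate $g$ of $C_s$. The *decoded value* of $g$ is $A_g$ times the toss of the coin of $g$. Let $\mathcal A_s$ be the set of these nodes, and call $\mathcal K_s=\mathcal U_s\cup\mathcal A_s\cup\mathcal Y$ the *core* of side $s$.

*Rings.* Let $W_{s,1},\dots,W_{s,L_s}$ be the cyclic node sequence of an Euler tour of the complete loopless digraph on $\mathcal K_s$, with $W_{s,1}\in\mathcal U_s$. Consecutive nodes are distinct, and any two distinct core nodes are consecutive somewhere. Add *ring nodes* $D_{s,1},\dots,D_{s,L_s}$ with
$$\mathit{Pre}(D_{s,k+1})=\{D_{s,k},\,W_{s,k}\},$$
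where $k$ is read modulo $L_s$.

Every node of $\mathcal A_s$ has the single parent $D_{s,1}$. The node $Y_1$ has the single parent $D_{1,1}$, and each other label node has the single parent $D_{2,1}$. This completes $\mathcal B_0$. Its SCCs are the coins and one large component containing all label, gate, and ring nodes.

The network $\mathcal B_\Sigma$ arises from $\mathcal B_0$ by adding guards that enforce the following conditions on both sides.

- **(C1)** $D_{s,k}=W_{s,k}$ for all $k$.
- **(C2)** The decoded values form the computation of $C_s$ on the index of side $s$ and the label $\mathcal Y$.
- **(C3)** The decoded value of the output gate of $C_s$ is $1$.

Condition (C2) is checked gate by gate, and each check involves at most nine nodes. Hence polynomially many guards suffice, and $\mathcal B_\Sigma$ is a $\theta$-GBN.

The rings place a copy of each core node in a common family with every other core node of the same side. As a result, the d-separations do not restrict how the label depends on the coins of one side. The label nodes still separate the two sides, which gives the rank condition.

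For $z\in \mathit{Sol}(\Sigma)$, define a distribution $\nu_z$ over the nodes of $\mathcal B_0$ as follows. Choose all coin nodes uniformly and independently, and let $i$ and $j$ be the two indices. Choose $\mathcal Y=y$ with probability $M^z_y(i,j)$. Finally, give the gate and ring nodes the values dictated by (C2) and (C1).

**Lemma 6.** *The members of $[\![\mathcal B_0]\!]_d$ that satisfy (C1)–(C3) with probability one are exactly the distributions $\nu_z$ with $z\in \mathit{Sol}(\Sigma)$.*

We say that a GBN $\mathcal B$ *realizes* $\mathit{Sol}(\Sigma)$ if there is a bijection $z\mapsto\mu_z$ from $\mathit{Sol}(\Sigma)$ to $[\![\mathcal B]\!]_d$ that is polynomial and has an affine inverse, both with rational coefficients. Such a bijection is a homeomorphism. Lemmas 4–6 combine to give the main result.

**Theorem 1 (Universality).** *Fix a rational $\theta\in(0,1)$ and a finite set $\Phi$ of integer polynomials. From a succinct description of a $\Phi$-system $\Sigma$, one can compute in polynomial time a $\theta$-GBN that realizes $\mathit{Sol}(\Sigma)$.*

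## 5 Properties of the d-Separation Semantics

### 5.1 Cardinality and Shape

The set $[\![\mathcal B]\!]_{\mathrm{CPT}}$ is convex, so it has zero, one, or infinitely many members. This trichotomy fails once the independencies of the graph are imposed.

**Corollary 1.** *For every rational $\theta\in(0,1)$, the following hold.*

1. *Every compact semialgebraic set is homeomorphic to $[\![\mathcal B]\!]_d$ for some $\theta$-GBN $\mathcal B$. In particular, every finite cardinality occurs.*
2. *For every real algebraic number $\alpha$, some $\theta$-GBN has $[\![\mathcal B]\!]_d=\{\mu\}$, where the probabilities of $\mu$ generate the field $\mathbb Q(\alpha)$.*
3. *For every $m$, some $\theta$-GBN of size polynomial in $m$ has $|[\![\mathcal B]\!]_d|=2^{2^m}$. Another one has $[\![\mathcal B]\!]_d=\{\mu\}$, where the probability of some event has algebraic degree $2^{2^m}$.*

The count in item 3 cannot be raised beyond doubly exponential. For a GBN with $n$ nodes, write each probability as a square. The constraints then become equations of degree at most four in $2^n$ real unknowns. A real variety in $\mathbb R^N$ defined in degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components [13]. So a finite semantics has fewer than $7^{2^n}$ members.

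### 5.2 Relation to Markov Chain Semantics

Let $\mathcal B$ have rational entries. For each cutset, the Markov chain semantics of [1] is the image of the stationary distributions of a rational matrix under a rational linear map. It is thus a polytope with rational vertices. The same holds for the limit semantics, which coincide with it as sets, and for the strong and weak CPT semantics.

Corollary 2 of [1] states that, for certain independencies derived from cutsets, the constraints semantics is an intersection of Markov chain semantics. No description of this kind is possible for $\mathit{d\text{-}sep}(\mathcal G)$, even for smooth networks. A non-empty set built from rational polytopes by finite unions and intersections contains a rational point. The semantics in Corollary 1(2) with $\alpha=\sqrt2$ does not.

### 5.3 Complexity

The class $\mathrm{succ}\text{-}\exists\mathbb R$ contains the problems that reduce in polynomial time to the truth of an existential sentence over the reals described by a circuit [19]. It lies between NEXP and EXPSPACE. We use two further facts.

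- **(F1)** It equals the class of problems decidable by nondeterministic real RAMs in time $2^{\mathrm{poly}(n)}$ [2, Lemma 2].
- **(F2)** It has the following complete problem [19, Lemma 6.4]. Given circuits that list equations of the forms $x_u=1/8$, $x_u+x_v=x_w$, and $x_ux_v=x_w$, by mapping the number of an equation to the indices of its variables, decide whether there is a solution with all variables in $[-1/8,1/8]$.

**Theorem 2.** *Deciding whether $[\![\mathcal B]\!]_d\neq\varnothing$ is $\mathrm{succ}\text{-}\exists\mathbb R$-complete. So is deciding whether $|[\![\mathcal B]\!]_d|\ge2$, which stays hard under the promise that $[\![\mathcal B]\!]_d\ne\varnothing$. Both lower bounds hold for $\theta$-GBNs, for every fixed rational $\theta\in(0,1)$.*

By the nondeterministic time hierarchy theorem, there is therefore a constant $c>0$ such that no algorithm, even a nondeterministic one, decides non-emptiness for $n$-node $\theta$-GBNs in time $O(2^{n^c})$.

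The hardness requires both the independencies and cycles that receive input from outside.

**Lemma 7.** *Deciding whether $[\![\mathcal B]\!]_{\mathrm{CPT}}\ne\varnothing$ is in NP. Suppose moreover that $\mathit{Pre}(\mathcal S)=\varnothing$ for every SCC $\mathcal S$ containing a cycle. Then $[\![\mathcal B]\!]_d\neq\varnothing$ iff $[\![\mathcal B]\!]_{\mathrm{CPT}}\ne\varnothing$ and the initial nodes are mutually independent under $\iota$. For such GBNs, deciding whether $[\![\mathcal B]\!]_d\neq\varnothing$ is thus in NP.*

The lemma covers strongly connected graphs and graphs with at most one parent per node. Since $\mathrm{NP}\neq\mathrm{NEXP}$, the bound of two parents in the lower bound for non-emptiness is optimal.

## 6 Related Work

The closest earlier work is [1], which defines the semantics studied here and gives its polynomial constraints, but proves no complexity lower bounds. Spirtes [17] studied d-separation for cyclic graphs. Forré and Mooij [9] and Ferradini, Gitton, and Vilasini [8] developed other separation criteria for cyclic causal models. These works ask which independencies hold in a distribution generated by a mechanism, whereas we ask which distributions meet prescribed tables and independencies. Wen [18] considered maximum-entropy methods for cyclic belief networks. Lemma 7 combines the classical maximum-entropy argument with the small-support argument known from probabilistic logic [7].

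Van der Zander, Bläser, and Liśkiewicz [19] introduced $\mathrm{succ}\text{-}\exists\mathbb R$ and proved completeness for a probabilistic language with summation and multiplication. Later work treats probabilistic independence logic [2] and formulas whose models must follow a given acyclic graph [3]. Makowski [12], adapting a construction of Li [11], proved coNEXP-hardness of conditional independence implication for binary variables. In all these problems, the input contains a formula or a freely chosen list of independencies. In ours, it contains only a graph and its tables, and all d-separations of that graph must hold. Emerson [6] obtains PSPACE-completeness results for the compatibility of conditional distributions given by circuits.

Universality theorems of the present kind go back to Mnëv [14]. Boege [5] proved such results for Gaussian conditional independence models. Shitov [16] proved one for non-negative matrix factorizations, and our mosaics share with it the idea of encoding equations in sums of non-negative rank-one matrices. Signed labels with uniform bits also occur in [11, 12], and Lemma 4 uses the standard construction of pairwise independent bits from parities. The rings exploit the fact that a distribution with zeros can be Markov without factorizing over cliques, a phenomenon found by Moussouris [15].

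## 7 Conclusion

The two requirements that single out the distribution of an acyclic BN can express arbitrary polynomial systems over $[0,1]$ once cycles are allowed. This determines the complexity of the d-separation semantics and its possible topological shapes. Neither smoothness nor a bound of two parents changes the answer.

Our tables are not generic, since many of them ignore their parents. The resulting distributions also have zeros, although the tables do not. We leave open whether the same results hold when the joint distribution is required to be strictly positive.

## References

1. Baier, C., Dubslaff, C., Hermanns, H., Käfer, N.: On the foundations of cycles in Bayesian networks. arXiv:2301.08608 (2023)
2. Bläser, M., Dörfler, J., Liśkiewicz, M., van der Zander, B.: The existential theory of the reals with summation operators. In: ISAAC (2024). arXiv:2405.04697
3. Bläser, M., Dörfler, J., Liśkiewicz, M., van der Zander, B.: Probabilistic and causal satisfiability: constraining the model. arXiv:2504.19944 (2025)
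4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
5. Boege, T.: The Gaussian conditional independence inference problem. PhD thesis, Universität Magdeburg (2022)
6. Emerson, G.: On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120 (2026)
7. Fagin, R., Halpern, J.Y., Megiddo, N.: A logic for reasoning about probabilities. Inf. Comput. 87 (1990)
8. Ferradini, C., Gitton, V., Vilasini, V.: Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171 (2025)
9. Forré, P., Mooij, J.M.: Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775 (2017)
10. Lauritzen, S.L., Dawid, A.P., Larsen, B.N., Leimer, H.-G.: Independence properties of directed Markov fields. Networks 20 (1990)
11. Li, C.T.: The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint. IEEE Trans. Inf. Theory 68 (2022)
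12. Makowski, M.: On the complexity of the conditional independence implication problem with bounded cardinalities. In: MFCS (2024). arXiv:2408.02550
13. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. 15 (1964)
14. Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Lecture Notes in Mathematics 1346. Springer (1988)
15. Moussouris, J.: Gibbs and Markov random systems with constraints. J. Stat. Phys. 10 (1974)
16. Shitov, Y.: A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068 (2016)
17. Spirtes, P.: Directed cyclic graphical representations of feedback models. In: UAI (1995)
18. Wen, W.X.: Directed cycles in belief networks. In: UAI (1989). arXiv:1304.1534
19. van der Zander, B., Bläser, M., Liśkiewicz, M.: The hardness of reasoning about probabilities and causality. In: IJCAI (2023). arXiv:2305.09508

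## A Appendix

**Proof of Lemma 1.** (a) Let $\mathcal N$ be the set of nodes outside $\mathcal S$ that are not reachable from $\mathcal S$. It contains $\mathit{Pre}(\mathcal S)$, and $\mathcal S\cup\mathcal N$ is closed under parents. The families of nodes in $\mathcal N$ avoid $\mathcal S$, and those of nodes in $\mathcal S$ lie in $\mathcal S\cup \mathit{Pre}(\mathcal S)$. Apply (M) to the partition $(\mathcal S,\ \mathcal N\setminus \mathit{Pre}(\mathcal S),\ \mathit{Pre}(\mathcal S))$.

(b) Take a d-separated triple, and let $\mathcal H$ and $(\mathcal L,\mathcal R,\mathcal Z)$ be as in (M). Sets closed under parents are unions of SCCs. Sum out the SCCs outside $\mathcal H\cup\mathcal V_0$ in reverse topological order, and then sum out $\mathcal V_0\setminus\mathcal H$. With $\kappa_{\mathcal S}$ denoting the kernels, this gives
$$\mu|_{\mathcal H}=\mu_0|_{\mathcal H\cap\mathcal V_0}\cdot\prod_{\mathcal S\subseteq\mathcal H\setminus\mathcal V_0}\kappa_{\mathcal S}.$$
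The set $\mathcal H\cap\mathcal V_0$ is closed under parents, so by (M) the restriction of the partition to it is a d-separated triple. Hence the first factor is a function of $\mathcal L\cup\mathcal Z$ times a function of $\mathcal R\cup\mathcal Z$. The same holds for each kernel, because it splits. Thus $\mathcal L$ and $\mathcal R$ are independent given $\mathcal Z$, and so are their subsets. ∎

**Proof of Lemma 2.** We describe operations that create a new variable with a prescribed value. For all operand values in $[0,1]$, each operation determines its new variables uniquely, as rational polynomials with values in $[0,1]$.

- The equation $x=1$ gives the constant $1$. The three equations $x+x'=1$, $x'+x''=1$, $x''+x=1$ give $1/2$.
- The equation $u+x=1$ gives the complement $1-u$, and hence the constant $0$. Complementing twice gives a fresh copy, so we may assume that operands are distinct.
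- The equation $uu'+x=1$, followed by a complement, gives $uu'$.
- Compute variables with the values $u/2$ and $u'/2$, require that they and a new $x$ sum to one, and complement $x$. This gives the mean $(u+u')/2$.

Write $p\in\Phi$ as $p_+-p_-$, where each of $p_\pm$ is a sum of monomials with coefficient one, with repetitions allowed. Pad both sums with zeros to the same number $2^k$ of summands. Products and a binary tree of means compute $2^{-k}p_+$ and $2^{-k}p_-$. Now $p=0$ is equivalent to the sum equation between the variables holding $2^{-k}p_+$ and $1-2^{-k}p_-$.

Each equation is thereby replaced by a pattern of constant size that depends only on $p$. Name the new variables and equations by the old equation and their position in the pattern. This gives a succinct description in polynomial time. ∎

**Proof of Lemma 3.** Let $M$ be a filling. The variable tile $v$ has at least one column, and it alone covers its cells in row $i'_v$. These entries therefore equal $1$. Since its rank is one, its entries in row $i_v$ have a common value, which lies in $[0,1]$. Call this value $1-z_v$.

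Consider a term tile $(e,h)$. Put $\lambda=z_b$ if this is the term $z_{a_1}z_b$ of a product equation, and $\lambda=1$ otherwise. Because the variables of $e$ are distinct, three of its cells are covered as follows.

- The cell $(i_{a_h},j_e)$ is shared only with the variable tile $a_h$.
- The cell $(i_{a_h},j_{e,h})$ is not shared.
- The cell $(i_e,j_{e,h})$ is shared only with the variable tile $b$ if the term is $z_{a_1}z_b$, and is not shared otherwise.

This determines three entries, and the rank condition determines the fourth. With rows $i_{a_h},i_e$ and columns $j_e,j_{e,h}$, the matrix is
$$\begin{pmatrix}z_{a_h}&1\\ \lambda z_{a_h}&\lambda\end{pmatrix}.$$
The cell $(i_e,j_e)$ is covered exactly by the term tiles of $e$. Its entries sum to one iff $z$ satisfies $e$. All fillers have the entry $1$. Thus $M$ is determined by a solution $z$. Conversely, these formulas define a filling $M^z$ for every solution $z$.

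For rigidity, take a filling of a blow-up and write its matrices as $f_t\,g_t^{\top}$. Fixing $\alpha\in A$ and $\beta\in B$ gives a filling of $\mathcal M(\Sigma)$, and hence a solution $z^{\alpha,\beta}$. Let $v$ lead the term $t=(e,h)$. The formulas above give
$$1-z_v^{\alpha,\beta}=\frac{f_v(i_v,\alpha)}{f_v(i'_v,\alpha)},\qquad z_v^{\alpha,\beta}=\frac{g_t(j_e,\beta)}{g_t(j_{e,h},\beta)}.$$
The denominators are non-zero because they are factors of entries equal to $1$. The first expression does not depend on $\beta$, and the second does not depend on $\alpha$. Hence $z^{\alpha,\beta}$ is constant, and the entries of the filling do not depend on $\alpha$ or $\beta$. ∎

**Proof of Lemma 4.** By Lemma 2 we may assume that $\Sigma$ is normal, with names of length $m$. Let $\Gamma=\{\pm1\}^r$ under coordinatewise multiplication, where $r$ is chosen below.

*Linked copies.* Define a normal system $\Sigma^\Gamma$ with variables $z_{\gamma,v}$ and $\bar z_{\gamma,v}$ for $\gamma\in\Gamma$. For each $\gamma$, it contains a copy of $\Sigma$ on the variables $z_{\gamma,v}$. It also contains the linking equations
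$$z_{\gamma,v}+\bar z_{\gamma',v}=1\qquad\text{for all }\gamma,\gamma',v.$$
Its solutions are exactly given by $z_{\gamma,v}=z_v$ and $\bar z_{\gamma,v}=1-z_v$ with $z\in \mathit{Sol}(\Sigma)$. Every variable leads a term. By Lemma 3, the mosaic $\mathcal M(\Sigma^\Gamma)$ satisfies (a) and (b). The group $\Gamma$ acts on $\Sigma^\Gamma$ by multiplying all group indices, and it fixes every solution.

*Names.* Name each variable and equation by a pair $(\gamma,w)$, where $\gamma$ is its first group index and the string $w$ is invariant under $\Gamma$. For a linking equation, $w$ records $v$ and $\gamma\gamma'$. Adding tags of constant length gives such names to the rows, the columns, and the variable and term tiles.

Pad the names of rows and columns to a common length $n=O(m+r)$, and let all unused strings of that length be further rows and columns. The filler of the cell $((\gamma,w),(\gamma',w'))$ gets the name $(\gamma,(w,w',\gamma\gamma'))$ with its own tag. Now $\Gamma$ acts on the mosaic by multiplying the first component of every name.

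Pad the second components of all tile names to a common length $q=O(m+r)$. Choose $r=O(m)$ so large that $\binom r2\ge q$, and choose distinct two-element subsets $\{a_h,b_h\}$ of $\{1,\dots,r\}$ for $1\le h\le q$. The tile named $(\gamma,w)$ gets the label
$$y=(\gamma_1,\dots,\gamma_r,\ \gamma_{a_1}\gamma_{b_1}w_1,\ \dots,\ \gamma_{a_q}\gamma_{b_q}w_q)$$
of length $\ell=r+q$. This map on strings is its own inverse. Strings that label no tile get the empty rectangle, which does not affect the fillings.

*Circuits.* Whether a row or column belongs to a variable or term tile can be decided by a constant number of evaluations of the circuit for $\Sigma$. The same holds for whether a cell needs a filler. Indeed, a used column names its equation, and apart from fillers only the term tiles and variable tiles of that equation can meet it. Hence $C_1$ and $C_2$ can be constructed in polynomial time.

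*Property (c).* Every solution is $\Gamma$-invariant, so the sum of the entries of a tile named $(\gamma,w)$ does not depend on $\gamma$. Under the distribution in (c), $\gamma$ is therefore uniform and independent of $w$. Each bit of $y$, and each product of two distinct bits, is a non-empty product of distinct coordinates of $\gamma$ times a function of $w$. It thus has mean zero. For $\pm1$ variables, this is equivalent to uniformity and pairwise independence. ∎

**Proof of Lemma 5.** The node set $\mathcal V_0$ of $\mathcal B_0$ is closed under parents in $\mathcal B$. By (M), every $\mu\in[\![\mathcal B]\!]_d$ therefore restricts to some $\mu_0\in[\![\mathcal B_0]\!]_d$.

Consider the guard for $b$. By Lemma 1(a), the conditional mean of $N_h$ given $\mathcal V_0$ and $N_1,\dots,N_{h-1}$ is its bias. Induction on $h$ gives
$$\mathbb E[N_k]=\theta^k\mu_0(b).\tag{1}$$
The table of $T'$ gives $\mathbb E[TT']=\theta$, and the table of $T$ gives $\mathbb E[TT']=\theta\,\mathbb E[N_kT']$. Hence $T'=N_k$ with probability one. Using both tables again,
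$$\mathbb E[N_k]=\mathbb E[T']=\theta\,\mathbb E[T]=\theta^2\,\mathbb E[N_k].$$
So $\mathbb E[N_k]=0$, and $\mu_0(b)=0$ by (1). Moreover, the conditional distribution of $\{T,T'\}$ given $N_k$ is
$$[T'{=}N_k]\cdot\frac{1+\theta\,TN_k}{2}.\tag{2}$$
Apply Lemma 1(a) to the new SCCs in topological order. It shows that $\mu$ is the product of $\mu_0$, the tables of all nodes $N_h$, and the kernels (2). Thus $\mu$ is a fixed rational linear function of $\mu_0$.

Conversely, let $\mu_0\in[\![\mathcal B_0]\!]_d$ vanish on all guarded assignments, and define $\mu$ by this product. Each added kernel depends on a single family, which for (2) is the family of $T$. By Lemma 1(b), $\mu$ satisfies all d-separations.

The tables of $N_h$ and $T$ hold by construction. By (1), $N_k$ is uniform, so $(T,T')$ has the distribution $(1+\theta TT')/4$. Hence $\mathbb E[T'\mid T]=\theta T$, which is the table of $T'$. ∎

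**Proof of Lemma 6.** *Every such member is some $\nu_z$.* Let $\mu\in[\![\mathcal B_0]\!]_d$ satisfy (C1)–(C3). The two fair tables of a coin make it uniform on its four assignments. By Lemma 1(a), the coins are mutually independent. So $\mathcal U_1\cup\mathcal U_2$ is uniform.

No family of $\mathcal B_0$ contains non-label nodes from both sides. By (M), $\mathcal U_1$ and $\mathcal U_2$ are independent given $\mathcal Y$. For $\mu(y)>0$, we obtain
$$M_y(u_1,u_2):=\mu(y\mid u_1,u_2)=2^{|\mathcal U_1|+|\mathcal U_2|}\,\mu(y)\,\mu(u_1\mid y)\,\mu(u_2\mid y).$$
For $\mu(y)=0$, the matrix $M_y$ is zero. These matrices are non-negative, have rank at most one, and sum to the all-ones matrix.

An assignment $u_1$ corresponds bijectively to a pair $(i,\alpha)$. Here $i$ is the index, and $\alpha$ lists one node of each index coin and both nodes of each gate coin. Likewise, $u_2$ corresponds to a pair $(j,\beta)$. By (C2) and (C3), $M_y(u_1,u_2)>0$ implies $i\in I_y$ and $j\in J_y$.

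Thus $M$ is a filling of a blow-up. By Lemma 4(a) and (b), there is a solution $z$ with $M_y(u_1,u_2)=M_y^z(i,j)$ throughout. Conditions (C2) and (C1) determine all remaining nodes, so $\mu=\nu_z$.

*Each $\nu_z$ satisfies the conditions.* Conditions (C1) and (C2) hold by definition. Condition (C3) holds because $M^z_y$ vanishes outside $I_y\times J_y$.

*Each $\nu_z$ is CPT-consistent.* We first show that the nodes of $\mathcal K_s$ have mean zero and are pairwise uncorrelated.

- Negating both nodes of a coin preserves its toss, and hence the distribution on $\mathcal K_s$. So a coin node has mean zero and is uncorrelated with every core node outside its coin. It is independent of its partner by definition.
- Negating $A_g$ together with one node of the coin of $g$ also preserves this distribution. So $A_g$ has mean zero and is uncorrelated with the label nodes and the other gate nodes.
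- The label nodes have the distribution in Lemma 4(c).

Thus the nodes of $\mathcal K_s$ are uniform and pairwise independent.

By (C1), the node $D_{s,k+1}$ equals $W_{s,k+1}$, and both its parents equal the different core node $W_{s,k}$. Its conditional mean given its parents is therefore zero. The parent of a gate or label node equals a coin node $W_{s,1}$ of the same core, so the same conclusion holds. The tables of the coins hold by definition.

*Each $\nu_z$ satisfies all d-separations.* We use Lemma 1(b) with $\mathcal V_0=\varnothing$. The kernel of a coin is constant. For the large SCC $\mathcal S$, we have $\mathit{Pre}(\mathcal S)=\mathcal U_1\cup\mathcal U_2$. Write $M_y^z(i,j)=f_y(i)\,g_y(j)$. The kernel of $\mathcal S$ is then $\varphi_1\varphi_2$, where
$$\varphi_s=F_s(\mathcal K_s)\cdot\prod_k[D_{s,k}{=}W_{s,k}].$$
Here $F_1$ is $f_y(i)$ times the indicator of (C2) on side 1, and $F_2$ is $g_y(j)$ times the indicator of (C2) on side 2. Fix an admissible partition $(\mathcal L,\mathcal R,\mathcal Z)$. It suffices to factor each $\varphi_s$ separately.

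The *class* of a node $W\in\mathcal K_s$ consists of $W$ and all $D_{s,k}$ with $W_{s,k}=W$. The family of $D_{s,k+1}$ is $\{D_{s,k+1},D_{s,k},W_{s,k}\}$, which has two consequences. First, each ring node shares a family with the core node of its class. So a class that avoids $\mathcal Z$ lies entirely in $\mathcal L$ or entirely in $\mathcal R$. Second, any two classes meet a common family, since any two core nodes are consecutive somewhere. Hence all classes that avoid $\mathcal Z$ lie in the same part, say $\mathcal L$.

Choose a representative of each class, in $\mathcal Z$ whenever possible. Then $\varphi_s$ equals $F_s$ evaluated at the representatives, times the indicators that each node of each class equals its representative. The first factor depends only on $\mathcal L\cup\mathcal Z$. Each indicator either compares a node with a representative in $\mathcal Z$, or compares two nodes of $\mathcal L$. No factor involves both $\mathcal L$ and $\mathcal R$, so the kernel splits. ∎

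**Proof of Theorem 1.** The $\theta$-GBN $\mathcal B_\Sigma$ is computable in polynomial time by Lemma 4 and Section 4.2. By Lemmas 5 and 6, its semantics consists of the unique extensions $\mu_z$ of the distributions $\nu_z$. Each probability of $\nu_z$ is a fixed rational multiple of an entry of $M^z$, and $\mu_z$ is a rational linear function of $\nu_z$. So $z\mapsto\mu_z$ is given by rational polynomials.

By Lemma 4(a), for every $v$ there are $i,j,y$, not depending on $z$, such that
$$1-z_v=M^z_y(i,j)=4^n\,\mu_z(\text{the indices are }i\text{ and }j,\text{ and }\mathcal Y=y).$$
Hence the map is injective and has a rational affine inverse. ∎

**Proof of Corollary 1.** Every finite system of integer polynomial equations over $[0,1]$ is a $\Phi$-system for some $\Phi$ and has a succinct description. So Theorem 1 applies to it.

(1) A compact semialgebraic set is homeomorphic to a finite simplicial complex [4, Section 9.2]. Take one variable per vertex, the equation $\sum_vz_v=1$, and the equation $\prod_{v\in F}z_v=0$ for each non-empty vertex set $F$ that is not a face. The solution set is the geometric realization of the complex.

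(2) Choose rationals $a<b$ such that $\alpha$ is the only root in $[a,b]$ of its minimal polynomial $p$. Use the equation $p(a+(b-a)z)=0$ with denominators cleared. Its only solution $z\in[0,1]$ generates $\mathbb Q(\alpha)$. Since $z$ and $\mu_z$ are rational polynomial functions of each other, they generate the same field.

(3) The system $z_v^2=z_v$ for $1\le v\le2^m$ has $2^{2^m}$ solutions. The system consisting of $2z_0=1$ and $z_v^2=z_{v-1}$ for $1\le v\le 2^m$ has one solution. Its last coordinate is $2^{-1/N}$ with $N=2^{2^m}$, which has degree $N$ because $x^N-2$ is irreducible. By the last display in the proof of Theorem 1, some event has a probability of the same degree. Both families use a fixed $\Phi$ and have succinct descriptions of size polynomial in $m$. ∎

**Proof of Theorem 2.** For membership we use (F1). For a GBN with $n$ nodes, guess $2^n$ non-negative reals and check the linear constraints defining $[\![\mathcal B]\!]_{\mathrm{CPT}}$. Enumerate the $4^n$ triples of disjoint sets and test each for d-separation. For each d-separated triple, check $\mu(a,b,c)\mu(c)=\mu(a,c)\mu(b,c)$ for all assignments $a,b,c$ of its three sets. This takes exponential time. For the second problem, guess two distributions and also check that they differ.

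For hardness, substitute $x_v=(2z_v-1)/8$ in the problem of (F2). The variables $z_v$ then range over $[0,1]$, and the equations become
$$z_u=1,\qquad 2z_u+2z_v-2z_w=1,\qquad(2z_u-1)(2z_v-1)=8(2z_w-1).$$
This is a succinctly described $\Phi$-system $\Sigma$ for a fixed $\Phi$. By Theorem 1, it is solvable iff $[\![\mathcal B_\Sigma]\!]_d\ne\varnothing$.

For the second problem, introduce a variable $z_*$ and multiply every equation of $\Sigma$ by it. Add the equations $z_*^2=z_*$ and $(1-z_*)z_v=0$ for all old variables $v$. The solutions are the zero vector and the solutions of $\Sigma$ extended by $z_*=1$. The semantics of the network from Theorem 1 is thus always non-empty, and it has a second member iff $\Sigma$ is solvable. ∎

**Proof of Lemma 7.** The set $[\![\mathcal B]\!]_{\mathrm{CPT}}$ consists of the non-negative solutions of a linear system with one equation per entry of $\mathcal P$ and $\iota$, and one for normalization. If it is non-empty, it contains a basic solution. Such a solution has polynomially many non-zero entries, each of polynomial bit length by Cramer's rule. It can be guessed and checked in polynomial time.

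Now assume the condition on the SCCs. If $[\![\mathcal B]\!]_d\ne\varnothing$, then $[\![\mathcal B]\!]_{\mathrm{CPT}}\ne\varnothing$, and the initial nodes are mutually independent by Lemma 1(a).

Conversely, assume these two properties, and let $\mathcal S$ be an SCC containing a cycle. It has no outside parents. The distributions over $\mathcal S$ that are CPT-consistent for all its nodes form a non-empty compact set. Let $\kappa_{\mathcal S}$ be one of maximum entropy.

For an admissible partition $(\mathcal L,\mathcal R,\mathcal Z)$, consider the distribution $\kappa_{\mathcal S}(\mathcal L,\mathcal Z)\,\kappa_{\mathcal S}(\mathcal R\mid\mathcal Z)$. It has the same marginal as $\kappa_{\mathcal S}$ on every family, so it is CPT-consistent too. Its entropy exceeds that of $\kappa_{\mathcal S}$ by the conditional mutual information of $\mathcal L$ and $\mathcal R$ given $\mathcal Z$. By maximality, this information is zero. Hence $\kappa_{\mathcal S}$ splits.

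Every other SCC is a single node. As its kernel we take its table, or its marginal under $\iota$ if it is initial. The product of all kernels lies in $[\![\mathcal B]\!]_{\mathrm{CPT}}$, and hence in $[\![\mathcal B]\!]_d$ by Lemma 1(b). Finally, $\iota$ is listed explicitly, so mutual independence under $\iota$ can be tested in polynomial time. ∎
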